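# Polynomial-Time Query Learning of Safe Envelopes under Known Noisy Distributions, with Applications to DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical verification of a controller seeks a large set of inputs on which the controller rarely fails. Generalization bounds certify such a set once it has been found, but they do not say how to find it. We give an efficient algorithm for this task that allows strong dependence among the $m$ inputs. The input distribution must be known and *$\lambda$-noisy*. For example, it suffices that we can sample from it and evaluate its density up to a constant, and that changing one input changes the density by a factor of at most $\lambda$. The failure set is arbitrary and is accessed by simulating chosen inputs. In time polynomial in $m$, $1/\epsilon$ and $\gamma^{-\lambda^2}$, the algorithm returns a region with false positive probability at most $\epsilon$ that contains all but probability $\gamma$ of every safe hyper-rectangle. For fixed $\lambda$, this extends Jackson's polynomial-time membership query algorithm for DNF from bounded product distributions to all known $\lambda$-noisy distributions. It also gives such an algorithm for unknown Markov random fields of bounded order and width, with no assumption of correlation decay. Under a hardness hypothesis for juntas, and with black-box access to the distribution, we prove two limits: an exponent of order $\lambda^2$ is necessary, and for $\lambda>1$ no polynomial-time algorithm competes with the best hyper-rectangle when false negatives carry a fixed positive penalty.

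## 1 INTRODUCTION

This paper is about the computational cost of finding a classifier that has almost no false positives and few false negatives.

Let $X=X_1\times\dots\times X_m$, with $X_j\subseteq\mathbb R$, be the *input space*, and let $F$ be a probability distribution on $X$. An unknown set $U\subseteq X$ consists of the *unsafe* inputs, such as those on which a control law misses its deadline. All sets and functions are measurable, and nothing else is assumed about $U$. A *simulator*, or membership oracle, reports whether a chosen input lies in $U$. We identify a hypothesis with the set $h$ of inputs that it declares safe. Its *weighted error* is

$$L_\rho(h)=F(h\cap U)+\rho\,F\big(X\setminus(h\cup U)\big),$$

where $\rho\in[0,1]$ is the penalty for a false negative. A *box* is an axis-parallel hyper-rectangle $B=I_1\times\dots\times I_m$, intersected with $X$. It is *safe* if $F(B\cap U)=0$.

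Ha & Samad argued that $\rho=0$ is the appropriate model for verifying controllers, and gave generalization bounds for it. The last step of their procedure asks for a hypothesis with no false positives and the fewest false negatives on a sample. They leave this search to the engineer. In their four-dimensional example, the best of 10,000 random boxes missed 13,498 of the 32,114 safe points. When $m$ grows, finding the best box for a sample is NP-hard (Eckstein et al., 2002).

We allow $h$ to have any shape, provided that it is efficiently computable, and ask it to compete with all safe boxes at once. Call $h$ an *$(\epsilon,\gamma)$-envelope* if

$$F(h\cap U)\le\epsilon,\qquad\text{and}\qquad F(B\setminus h)\le\gamma\ \text{ for every safe box }B. \tag{1.1}$$

Such an $h$ misses at most $s\gamma$ of any union of $s$ safe boxes, so it can follow an irregular safe region.

The inputs of a controller are seldom independent. We allow them to influence one another in any pattern, as long as each retains some randomness of its own.

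**Definition 1.1 (Noisy Distributions).** Let $\lambda\ge1$. A *$\lambda$-noisy description* of $F$ consists of reference distributions $\nu_j$ on $X_j$, a latent random variable $z$, and positive weights satisfying

$$w_j(u\mid z,x_{<j})\le\lambda\,w_j(u'\mid z,x_{<j})\qquad\text{for all }u,u'\in X_j.$$

We require that $F$ be the law of the point obtained by drawing $z$ and then, for $j=1,\dots,m$, drawing $x_j$ with $\nu_j$-density proportional to $w_j(\cdot\mid z,x_{<j})$. An algorithm is *given* the description if it knows $\lambda$ and has subroutines that

1. sample from $\nu_j$ and compute its quantiles and the masses of intervals;
2. evaluate the weights;
3. sample $z$, and sample $z$ conditionally on $x$, from a supplied random seed.

The third item is void when there is no latent variable. We count subroutine calls, simulations and real arithmetic operations at unit cost, and we treat symmetric eigendecomposition as an exact polynomial-time operation.

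Our main result, Theorem 3.5, computes an $(\epsilon,\gamma)$-envelope from a simulator and a $\lambda$-noisy description, in polynomial time for every fixed $\lambda$. It rests on Theorem 3.2, which encloses the dependent point $x$ in a random box with *independent* sides. Theorem 3.6 shows, under a hardness hypothesis and for black-box algorithms, that the zero penalty and the order of our exponent are both necessary.

## 2 LEARNING WITH QUERIES

What is already known about the search in (1.1)? On the Boolean cube, a union of $s$ boxes is an $s$-term DNF formula. An algorithm for (1.1) therefore learns DNF formulas with membership queries, and most of the relevant work concerns that problem.

### 2.1 INDEPENDENT INPUTS

The basic result is due to Jackson.

**Theorem 2.1 (DNF under Bounded Product Distributions (Jackson, 1997; Feldman, 2012)).** *Fix $c>0$. If the $m$ input bits are independent and take each value with probability at least $c$, then $s$-term DNF formulas can be learned to error $\epsilon$ with membership queries in time polynomial in $m$, $s$ and $1/\epsilon$.*

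Kalai et al. (2012) called learning with almost no false positives *reliable* learning, and gave a reliable DNF learner for the uniform distribution. Atıcı & Servedio (2008) treated restricted unions of boxes under the uniform distribution on a large grid. A recent preprint (arXiv:2612.45248) learns DNF formulas agnostically with queries on the uniform cube, in polynomial time at inverse-polylogarithmic error.

### 2.2 DEPENDENT INPUTS

Two standard families of dependent distributions have noisy descriptions.

**Sequential models.** Suppose that each bit, given the earlier ones, equals 1 with a computable probability in $[1/(1+\lambda),\lambda/(1+\lambda)]$. These are the sources of Santha & Vazirani (1986). They are $\lambda$-noisy with uniform $\nu_j$ and no latent variable.

For a real-valued example, let $x_j$ be $d_j(x_{<j})$ plus standard Laplace noise, where $d_j$ is any computable function with $|d_j|\le D$. Take $\nu_j$ to be the noise law and $w_j(u)=\exp(|u|-|u-d_j|)$. Then $\lambda=e^{2D}$.

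**Locally smooth densities.** Suppose that we can sample from $F$, and that its density with respect to $\nu_1\times\dots\times\nu_m$ is proportional to a positive function $\Phi$ that we can evaluate. Suppose also that changing one coordinate changes $\Phi$ by a factor of at most $\lambda$. Take $z\sim F$ and

$$w_j(u\mid z,x_{<j})=\Phi(x_{<j},u,z_{>j}). \tag{2.1}$$

Then $x$ is obtained from $z$ by one sweep of the Gibbs sampler, so $x\sim F$. Each single-coordinate update is reversible with respect to $F$. Hence we can sample $z$ given $x$ by starting at $x$ and updating coordinates $m,m-1,\dots,1$. Lemma 3.1 below performs each update using only values of $\Phi$. The Gibbs sampler need not mix rapidly.

Under locally smooth distributions on the cube, Awasthi et al. (2013) learn sparse polynomials and logarithmic-depth decision trees in polynomial time, without knowing $F$. Heidari & Khardon (2025) learn DNF formulas under a restricted class of tree-structured Bayesian networks. Chandrasekaran et al. (2026) learn constant-depth circuits in quasi-polynomial time under graphical models with polynomial growth and strong spatial mixing. Like us, they work with the independent randomness that drives a sampler.

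For DNF formulas under general Boolean distributions of the two kinds above, with uniform $\nu_j$ and fixed $\lambda$, the best earlier bound that we know is $m^{O(\log(s/\epsilon))}$. It comes from discarding long terms and enumerating short ones, as in Verbeurgt (1990), and needs neither queries nor a description.

Some descriptions can be learned from data. A *Markov random field of order $r$ and width $\beta$* is a distribution on $\{-1,1\}^m$ proportional to $e^{\psi(x)}$. Here $\psi$ is multilinear of degree at most $r$, and for each $j$ the absolute coefficients of the monomials containing $x_j$ sum to at most $\beta$.

**Theorem 2.2 (Learning Markov Random Fields (Klivans & Meka, 2017)).** *Fix $r$ and $\beta$. Given independent samples from such a field $F$, an algorithm with running time polynomial in $m$, $1/\zeta$ and $1/\delta$ returns a polynomial $\psi'$ of degree at most $r$. With probability at least $1-\delta$, the distribution $F'\propto e^{\psi'}$ satisfies $1-\zeta\le F'(x)/F(x)\le1+\zeta$ for all $x$.*

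## 3 COMPUTING ENVELOPES UNDER NOISY DISTRIBUTIONS

We first replace the input by a random box with independent sides. We then learn which of these random boxes to accept, and finally convert that rule into a classifier of inputs.

### 3.1 FROM DEPENDENT INPUTS TO INDEPENDENT INTERVALS

#### The Race Argument

Consider one coordinate, with reference distribution $\nu$ and a weight $w$ whose values differ by a factor of at most $\lambda$. Let $p=w/\int w\,d\nu$. We sample from $p$ by a Poisson race (Maddison et al., 2014; Li & El Gamal, 2018). As in bounding chains (Huber, 2004), we also record a set that contains the outcome for every admissible weight.

A *race* $\omega$ is a sequence of points $(u_i,t_i)$. The $u_i$ are independent draws from $\nu$, and $t_1<t_2<\cdots$ are the arrival times of an independent Poisson process of rate one. The *winner* $(u^*,t^*)$ minimizes $t_i/w(u_i)$. The *contenders* are the points with $t_i\le\lambda t_1$. Let $R(\omega)$ be the smallest interval containing their positions $u_i$.

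The interval $R(\omega)$ does not depend on $w$. It contains $u^*$, because $t^*/w(u^*)\le t_1/w(u_1)$ implies $t^*\le\lambda t_1$.

Its law is explicit. Let $I$ be an interval with $\nu(I)=q$. The first arrivals inside and outside $I$ are independent exponentials with rates $q$ and $1-q$. We have $R(\omega)\subseteq I$ exactly when the outside time exceeds $\lambda$ times the inside time. Therefore

$$P\{R(\omega)\subseteq I\}=\frac{q}{q+\lambda(1-q)}. \tag{3.1}$$

By the mapping theorem for Poisson processes (Kingman, 1993), the rescaled points $(u_i,t_i/p(u_i))$ form a race with reference distribution $p\,d\nu$. The winner is its first point. Thus $u^*$ has density $p$, and $T=t^*/p(u^*)$ is a standard exponential. Moreover, $u^*$ is independent of the pair consisting of $T$ and the remaining points. Given $T$, the remaining rescaled points form a Poisson process of intensity $p\,d\nu\,dt$ on the times after $T$.

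This tells us how to condition on $u^*=x$: run a fresh race and replace its winner by

$$\big(x,\ t^*w(x)/w(u^*)\big). \tag{3.2}$$

The new time is at most $\lambda t_1$. So only the points of the fresh race with $t_i\le\lambda^2t_1$ can be contenders afterwards. Their number is geometric with mean $\lambda^2$, and no other points need to be generated.

Now condition on $u^*=x$, where $x\in I$, and put $a=1-\int_Ip\,d\nu$. The first arrival is no later than $Tp(x)$. Any other contender $(u,t)$ therefore has rescaled time

$$T<\frac t{p(u)}\le\frac{\lambda Tp(x)}{p(u)}\le\lambda^2T.$$

Given $T$, the number of points outside $I$ in this window is Poisson with mean $a(\lambda^2-1)T$. The probability that there are none is

$$E\,e^{-a(\lambda^2-1)T}=\frac1{1+a(\lambda^2-1)}\ge e^{-a(\lambda^2-1)}\ge(1-a)^{\lambda^2-1}.$$

We have proved the following.

**Lemma 3.1 (One Coordinate).** *The winner's position has density $p$ and lies in $R(\omega)$. Rule (3.2) samples the race conditionally on $u^*=x$. For every interval $I$ and every $x\in I$,*

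$$P\{R(\omega)\subseteq I\mid u^*=x\}\ge\Big(\int_Ip\,d\nu\Big)^{\lambda^2-1}.$$

#### The Containment Argument

Draw $z$ and races $\omega_1,\dots,\omega_m$, all independently, where $\omega_j$ has reference distribution $\nu_j$. For $j=1,\dots,m$, let $x_j$ be the position of the winner of $\omega_j$ under $w_j(\cdot\mid z,x_{<j})$. Then $x\sim F$, and $x$ lies in

$$R=R(\omega_1)\times\dots\times R(\omega_m).$$

The sides of $R$ are independent, since they do not involve the weights.

Given $z$, the joint law of the pairs $(x_j,\omega_j)$ factors sequentially. The $j$th factor is the law of $x_j$ given $(z,x_{<j})$, times the law of $\omega_j$ given its weight and its winner's position. Hence the races are conditionally independent given $(z,x)$, with the laws described in Lemma 3.1. To sample $R$ given $x$, we sample $z$ given $x$ and apply (3.2) in each coordinate.

Fix a box $B=I_1\times\dots\times I_m$ with $F(B)>0$, so that every $\nu_j(I_j)$ is positive. Define

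$$\pi_j=P\{x_j\in I_j\mid z,x_{<j}\}>0,\qquad\pi=\pi_1\cdots\pi_m.$$

For $x\in B$, Lemma 3.1 gives $P\{R\subseteq B\mid z,x\}\ge\pi^{\lambda^2-1}$. Let $\mathbb I$ denote the indicator function. Each factor $\mathbb I\{x_j\in I_j\}/\pi_j$ has mean one given $(z,x_{<j})$, so

$$E\big[\mathbb I\{x\in B\}/\pi\big]=1.$$

For any $A\subseteq B$, Hölder's inequality now gives

$$
\begin{aligned}
F(A)&\le\Big(E\big[\mathbb I\{x\in A\}\,\pi^{\lambda^2-1}\big]\Big)^{1/\lambda^2}\Big(E\big[\mathbb I\{x\in B\}/\pi\big]\Big)^{1-1/\lambda^2}\\
&\le P\{x\in A,\ R\subseteq B\}^{1/\lambda^2}.
\end{aligned}
$$

The resulting bound is trivial if $F(B)=0$. This establishes our main tool.

**Theorem 3.2 (Enclosure by an Independent Box).** *If $F$ is $\lambda$-noisy, then $x\sim F$ can be coupled with a random box $R\ni x$ that has independent sides with the laws (3.1). For every box $B$ and every $A\subseteq B$,*

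$$P\{x\in A,\ R\subseteq B\}\ge F(A)^{\lambda^2}. \tag{3.3}$$

*Given the description, we can sample $(x,R)$, or sample $R$ conditionally on $x$, in expected time $O(m\lambda^2)$.*

*Remark 3.1.* The exponent in (3.3) does not depend on $m$, even when $B$ constrains every coordinate. The freedom to choose $A$ lets us apply the bound to the part of $B$ that a hypothesis has missed.

### 3.2 LEARNING ON THE INDEPENDENT INTERVALS

Fix an integer $b\ge2$, and cut the $j$th axis at the quantiles of $\nu_j$ of orders $1/b,\dots,(b-1)/b$. The *cells* are the cut points and the remaining open intervals. There are fewer than $2b$ cells, and each open cell has $\nu_j$-mass at most $1/b$. A *grid box* is a box whose sides are unions of consecutive cells.

Let $J_j$ be the union of the cells that meet $R(\omega_j)$, and put $J=J_1\times\dots\times J_m$. The $J_j$ are independent, and each takes at most $4b^2$ values. Their probabilities follow from (3.1) by inclusion and exclusion on the two endpoints. For a grid box $B$, the events $J\subseteq B$ and $R\subseteq B$ coincide.

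Let $y=\mathbb I\{x\notin U\}$. If $B$ is a safe grid box, then $y=1$ almost surely on the event $J\subseteq B$. We build a *score* $\sigma(J)\in[0,1]$ whose residual $r=y-\sigma(J)$ is almost uncorrelated with every such event. Below, norms and orthogonality of functions of $J$ refer to $L^2$ under the known law of $J$.

#### The Sweeping Argument

We search for a function correlated with $r$ by passing through the coordinates and retaining a small subspace at each step. This adapts the tensor-train construction of Oseledets (2011) and the tomography methods of Cramer et al. (2010) and Bakshi et al. (2025, Appendix B). The paired queries follow Kushilevitz & Mansour (1993).

Fix $\eta\in(0,1)$ and put $\tau=\eta/(2m)$. Let $V_0$ be the space of constants. Suppose that we have an orthonormal basis of a space $V_{j-1}$ of functions of $J_{<j}$. Multiply each basis function by each of the functions

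$$\mathbb I\{J_j=I\}\big/\sqrt{P\{J_j=I\}},$$

where $I$ ranges over the values of positive probability. By independence, the products are orthonormal. On their span $W_j$, define

$$M_j(v,v')=E\big[\,E(rv\mid\omega_{>j})\,E(rv'\mid\omega_{>j})\,\big].$$

This form is positive semidefinite. An orthonormal basis of $W_j$ remains orthonormal conditionally on $\omega_{>j}$. Bessel's inequality therefore bounds the trace of $M_j$ by $Er^2\le1$.

To estimate $M_j$, perform two simulations that share the races $\omega_{>j}$ and are otherwise independent. Multiply the value of $rv$ in the first by the value of $rv'$ in the second. The product has mean $M_j(v,v')$. For unit vectors $v,v'$ its second moment is at most one, because $|r|\le1$ and the two copies of $J_{\le j}$ are independent. A median of means thus estimates it within any $\zeta$, with failure probability $\delta'$, from $O(\zeta^{-2}\log(2/\delta'))$ pairs.

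Taking $\zeta=\tau^2/(3\dim W_j)$ gives a symmetric matrix $\widehat M_j$ within $\tau^2/3$ of $M_j$ in operator norm. Let $V_j$ be the span of its eigenvectors with eigenvalues above $2\tau^2/3$. (If $W_j=\{0\}$, take $V_j=\{0\}$.) Every unit vector of $V_j$ has $M_j(v,v)\ge\tau^2/3$. Using the trace bound, we obtain

$$\dim V_j\le3/\tau^2,\qquad M_j(v,v)\le\tau^2\|v\|^2\ \text{ for }v\in W_j,\ v\perp V_j. \tag{3.4}$$

All the matrices thus have polynomial size. The basis functions of $V_j$ can be evaluated together by $j$ matrix-vector products.

Now let $B$ be any grid box, and write $\phi_j=\mathbb I\{J_j\subseteq I_j\}$. Put $\chi_0=1$. Let $\chi_j$ be the orthogonal projection of $\chi_{j-1}\phi_j\in W_j$ onto $V_j$, and put $v_j=\chi_{j-1}\phi_j-\chi_j$. Both $\chi_j$ and $v_j$ have norm at most one, and $v_j\perp V_j$. Telescoping gives

$$\mathbb I\{J\subseteq B\}=\chi_m+\sum_{j=1}^mv_j\,\phi_{j+1}\cdots\phi_m.$$

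Conditioning on $\omega_{>j}$ and applying the Cauchy–Schwarz inequality, we have

$$\big|E[r\,v_j\,\phi_{j+1}\cdots\phi_m]\big|\le\sqrt{M_j(v_j,v_j)}\le\tau.$$

Let $(e_i)$ be the orthonormal basis of $V_m$, and put $c_i=E[re_i]$. It follows that

$$\big|E[r\,\mathbb I\{J\subseteq B\}]\big|\le\|c\|+\eta/2\qquad\text{for every grid box }B. \tag{3.5}$$

Each $re_i$ has second moment at most one, so we can compute an estimate $\hat c$ with $\|\hat c-c\|\le\eta/8$. If $\|\hat c\|\le3\eta/8$, the right side of (3.5) is at most $\eta$. Otherwise the unit vector $v=\sum_i\hat c_ie_i/\|\hat c\|$ satisfies $E[rv]\ge\|\hat c\|-\eta/8\ge\eta/4$.

We halt if the dimension bound in (3.4) is ever violated. A union bound over the estimates gives the next result.

**Lemma 3.3 (Testing a Score).** *Using a number of paired simulations, evaluations of $\sigma$ and other operations polynomial in $m$, $b$, $1/\eta$ and $\log(2/\delta)$, we can do one of the following with probability at least $1-\delta$:*

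1. *correctly certify that $|E[r\,\mathbb I\{J\subseteq B\}]|\le\eta$ for all grid boxes $B$;*
2. *return a function $v(J)$, computable within the same bound, with $Ev^2\le1$ and $E[rv]\ge\eta/4$.*

#### The Boosting Argument

We improve the score by the standard squared-error iteration (Trevisan et al., 2009; Feldman, 2012). Fix $\alpha\in(0,1)$, put $\eta=\alpha^2/4$, and start with $\sigma=0$. Each round uses fresh simulations.

In a round, let $g(J)=\mathbb I\{\sigma(J)\ge1-\alpha/2\}$, and estimate $E[rg]$ within $\eta/4$. If the estimate is below $-\eta/2$, take $v=-g$. Otherwise apply Lemma 3.3, and stop if it gives a certificate.

If we have not stopped, we hold a function $v$ with $Ev^2\le1$ and $E[rv]\ge\eta/4$. Replace $\sigma$ by $\sigma+\eta v/4$, clipped to $[0,1]$. Clipping cannot increase the distance to $y$, so $Er^2$ decreases by at least

$$\frac\eta2E[rv]-\frac{\eta^2}{16}Ev^2\ge\frac{\eta^2}{16}.$$

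Thus there are at most $16/\eta^2$ updates when all estimates are accurate. We cap the number of rounds accordingly and divide the failure probability among them. The score is evaluated by replaying its updates.

When we stop, $E[rg]\ge-\eta$. Hence

$$P\{g=1,\ y=0\}=E[g(1-\sigma)]-E[rg]\le\alpha/2+\eta\le\alpha.$$

If $B$ is a safe grid box, then $r=1-\sigma$ almost surely on the event $J\subseteq B$. Hence

$$\frac\alpha2\,P\{J\subseteq B,\ g=0\}\le E[r\,\mathbb I\{J\subseteq B\}]\le\frac{\alpha^2}4.$$

**Lemma 3.4 (Classifying the Random Box).** *With a number of simulations and operations polynomial in $m$, $b$, $1/\alpha$ and $\log(2/\delta)$, we can find a $\{0,1\}$-valued function $g(J)$, computable within the same bound. With probability at least $1-\delta$, it satisfies*

$$P\{g=1,\ x\in U\}\le\alpha,\qquad P\{R\subseteq B,\ g=0\}\le\alpha\ \text{ for every safe grid box }B.$$

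The simulated inputs do not depend on the score, and the number needed for each round and each $j$ is bounded in advance. They can therefore all be generated before any label is seen.

### 3.3 RETURNING TO THE INPUTS

Let $\epsilon,\gamma,\delta\in(0,1/2]$, and set

$$b=\lceil4m\lambda/\gamma\rceil,\qquad\theta=\tfrac12(\gamma/4)^{\lambda^2},\qquad\alpha=\epsilon\theta/6. \tag{3.6}$$

Apply Lemma 3.4 with failure probability $\delta/3$, and suppose that it succeeds. Define

$$\mu(x)=P\{g(J)=1\mid x\}.$$

The conditional sampler of Theorem 3.2 is a deterministic function of $x$ and a random seed. Draw and store

$$K=\Big\lceil\frac9{2\theta^2}\ln\frac{24}{\delta\epsilon\gamma}\Big\rceil$$

independent seeds. Let $\hat\mu(x)$ be the average of $g(J)$ over the $K$ boxes that they produce from $x$. Our hypothesis is

$$h=\{x:\hat\mu(x)\ge2\theta/3\}. \tag{3.7}$$

Let $Q=\{x:|\hat\mu(x)-\mu(x)|>\theta/3\}$. By Hoeffding's inequality, each fixed $x$ belongs to $Q$ with probability at most $\delta\epsilon\gamma/12$. By Fubini's theorem and Markov's inequality, $F(Q)\le\epsilon\gamma/4$ with probability at least $1-\delta/3$. Suppose that this holds.

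We first bound the false positives. On $h\setminus Q$ we have $\mu\ge\theta/3$, and Lemma 3.4 gives $\int_U\mu\,dF\le\alpha$. Therefore

$$F(h\cap U)\le3\alpha/\theta+F(Q)\le\epsilon.$$

Next let $B$ be any safe box. Form the grid box $B^\circ\subseteq B$ by keeping, on each axis, the cells contained in $I_j$. This discards parts of at most two open cells per axis. Every conditional density of $x_j$ with respect to $\nu_j$ is at most $\lambda$, so

$$F(B\setminus B^\circ)\le2m\lambda/b\le\gamma/2.$$

Apply (3.3) to $B^\circ$ and the set $A=\{x\in B^\circ:\mu(x)\le\theta\}$. This gives

$$
\begin{aligned}
F(A)^{\lambda^2}&\le P\{x\in A,\ R\subseteq B^\circ\}\\
&\le P\{x\in A,\ g=1\}+P\{R\subseteq B^\circ,\ g=0\}\\
&\le\theta+\alpha\le(\gamma/4)^{\lambda^2}.
\end{aligned}
$$

Thus $F(A)\le\gamma/4$. Every point of $B^\circ$ outside $A\cup Q$ belongs to $h$. Consequently $F(B\setminus h)\le\gamma/2+\gamma/4+\gamma/4=\gamma$.

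It remains to bound the lengths of the races. Suppose that at most $n$ races are used, including those in the stored seeds. By the geometric tail bound, with probability at least $1-\delta/3$ none needs more than $\lceil\lambda^2\ln(3n/\delta)\rceil$ points. We halt if one does. Since $\gamma\le1/2$, both $\lambda$ and $1/\theta$ are bounded by fixed polynomials in $\gamma^{-\lambda^2}$. We arrive at the main result.

**Theorem 3.5 (Safe Envelopes under Noisy Distributions).** *There is a randomized algorithm that takes a $\lambda$-noisy description of $F$, a simulator for an arbitrary unsafe set $U$, and $\epsilon,\gamma,\delta\in(0,1/2]$, and returns an $(\epsilon,\gamma)$-envelope $h$ with probability at least $1-\delta$. Its running time is bounded by a fixed polynomial in*

$$m,\qquad1/\epsilon,\qquad\gamma^{-\lambda^2},\qquad\log(1/\delta).$$

*Membership in $h$ is decided deterministically within the same bound, using the description but not the simulator. The simulations are non-adaptive, and each simulated input is a draw from $F$.*

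### 3.4 THE ROLES OF THE PENALTY AND THE NOISE

The proof uses one-sidedness in an essential way. Passing from the event $x\in B$ to the smaller event $R\subseteq B$ reweights the points of $B$. Any reweighting preserves the property that all points are safe, but it need not preserve the property that most are. We now show that this obstacle is not specific to our method.

A *balanced $k$-junta* is a function from $\{0,1\}^N$ to $\{-1,1\}$ that has mean zero and depends on at most $k$ coordinates. We use the following assumption, in the same machine model as above.

**Junta Hypothesis.** *There is $c>0$ such that, for all sufficiently large $k$, no randomized algorithm with running time $O(N^{ck})$ does the following. Given labelled uniform examples, it accepts with probability at least $2/3$ whenever the labels come from a balanced $k$-junta, and with probability at most $1/3$ when they are independent fair coins.*

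Juntas were proposed as a source of cryptographic hardness by Blum et al. (1993). The algorithm of Valiant (2015) learns them in time about $N^{0.6k}$.

In this section the learner accesses the description and the simulator as black boxes. Its *cost* bounds both its running time and the time needed to evaluate its hypothesis. The hypothesis may use the description but not the simulator.

#### The Address Argument

As in Angluin & Kharitonov (1995) and Feldman (2009), we arrange that a query is worth no more than a random example. An input will be a pair $x=(\xi,u)$, where the *address* $\xi$ is uniform on $\{0,1\}^N$. Each address has its own independent labelled example $(a_\xi,\ell_\xi)$, which we request when the address is first used. Given $\xi$, the bits of $u$ are independent, with weights determined by $a_\xi$. There is no latent variable, and the description reveals no labels.

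In each of the two constructions below, we define a *gain* $G(x)\in[-1,1]$ and a number $\Delta\ge N^{-O_k(1)}$ with two properties.

1. For fair-coin labels, $G(x)$ has mean zero given $x$ and all the $a_\xi$. Gains at distinct addresses are conditionally independent.
2. For junta labels, the learner returns an $h$ with $\int_hG\,dF\ge\Delta$, with probability at least $0.9-o(1)$.

These properties give a test for juntas. Run the learner, average $\mathbb I\{x\in h\}G(x)$ over $\lceil100/\Delta^2\rceil$ fresh inputs, and accept if the average is at least $\Delta/2$. With probability $1-o(1)$, the fresh addresses are distinct and were never simulated. For fair-coin labels, the terms are then conditionally independent with mean zero. In either case, Chebyshev's inequality bounds the probability of a deviation of $\Delta/2$ by $0.04$.

#### Positive Penalties

Fix $\lambda>1$ and $\rho\in(0,1]$. Let $u$ have $N$ bits, with $u_i=a_{\xi,i}$ with probability $\lambda/(1+\lambda)$. This is $\lambda$-noisy with uniform reference distributions.

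Using one independent coin per address, declare all inputs at address $\xi$ unsafe with probability $\rho(1-\ell_\xi)/(1+\rho)$. Put $G=\rho$ on safe inputs and $G=-1$ on unsafe ones. The mean of $G$ over this coin is $\rho\ell_\xi$, which gives the first property. Also,

$$L_\rho(h)=\rho F(X\setminus U)-\int_hG\,dF. \tag{3.8}$$

Suppose that the labels come from a balanced junta on a $k$-set $S$. By Parseval's identity, it has a Fourier coefficient of magnitude at least $2^{-k/2}$. Put $\kappa=(\lambda-1)/(\lambda+1)$. For a random example, the function $E(\ell_\xi\mid u_S)$ has mean zero and a Fourier coefficient of magnitude at least $\kappa^k2^{-k/2}$. Its positive part therefore has mean at least half that amount.

It follows that one of the $2^k$ boxes that fix $u_S$ has expected gain at least

$$3\Delta:=\rho(\kappa/8)^k.$$

Its actual gain is an average of $2^N$ independent bounded terms, one per address, and so is at least $2\Delta$ with probability $1-o(1)$. By (3.8), a hypothesis whose weighted error is within $\Delta$ of the best box then has gain at least $\Delta$.

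Here $\Delta$ does not depend on $N$. A learner of cost $O((m/\epsilon)^C)$ would therefore give a test with running time $O(N^{C+2})$ for every fixed $k$. This contradicts the hypothesis when $k$ is large.

#### Zero Penalty

Fix $\lambda$ and put $n_0=\lceil\log_2(2N)\rceil$. Now let $u$ contain a block of $n_0$ bits for each pair $(i,v)$ with $i\le N$ and $v\in\{0,1\}$. Call the block *true* if $a_{\xi,i}=v$, and *false* otherwise.

The reference distribution of each bit gives mass $1/(1+\lambda)$ to 1. The weights $(w(0),w(1))$ are $(\lambda,1)$ in true blocks and $(1,\lambda)$ in false blocks. A bit thus equals 1 with probability $1/(1+\lambda^2)$ in a true block and $1/2$ in a false block.

Call $x$ *regular* if every false block contains a 1. Given $\xi$, this has probability at least $1-N2^{-n_0}\ge1/2$. Define

$$U=\{x\text{ regular}:\ell_\xi=-1\},\qquad G(x)=\ell_\xi\,\mathbb I\{x\text{ regular}\}.$$

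The first property is immediate.

For junta labels, choose a pattern $(v_i)_{i\in S}$ on which the junta equals 1. Let $B$ be the box in which all the blocks $(i,v_i)$, $i\in S$, are zero. If $x\in B$ is regular, these blocks must all be true, and so $\ell_\xi=1$. Hence $B$ is safe.

With probability $1-o(1)$, at least a $2^{-k-1}$ fraction of the addresses carry the chosen pattern. Since the blocks are independent given $\xi$,

$$F\{x\in B:x\text{ regular}\}\ge2^{-k-2}e^{-kn_0/\lambda^2}=:2\gamma.$$

A $(\gamma/4,\gamma)$-envelope therefore contains regular points of mass at least $\gamma$, of which at most $\gamma/4$ is unsafe. Its gain is at least $\Delta:=\gamma/2$.

For fixed $k$, we have $m=O(N^2)$ and $1/\gamma=O(N^{3k/(2\lambda^2)})$. A learner of cost $O((m/\gamma)^C)$ thus gives a test with running time

$$O\Big(N^{\,2C+2+3k(C+2)/(2\lambda^2)}\Big).$$

Letting $k$ grow, the hypothesis forces $3(C+2)/(2\lambda^2)\ge c$. The two constructions prove the following.

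**Theorem 3.6 (Limits of Efficient Verification).** *Assume the Junta Hypothesis with constant $c$. Consider black-box learners that succeed with probability at least $0.9$ for every $\lambda$-noisy description and every unsafe set.*

1. *For fixed $\lambda>1$ and $\rho\in(0,1]$, no learner of cost polynomial in $m$ and $1/\epsilon$ achieves $L_\rho(h)\le\inf_BL_\rho(B)+\epsilon$, where the infimum is over boxes.*
2. *For fixed $\lambda\ge1$, a learner that returns $(\gamma/4,\gamma)$-envelopes at cost $O((m/\gamma)^C)$ must have $C\ge2c\lambda^2/3-2$.*

## 4 APPLICATIONS

Table 1 collects the steps of the algorithm as a verification procedure. The procedure of Ha & Samad already asks the engineer to specify $F$ and to simulate the controller on draws from it. Our change to the experiment is that the draws come in pairs that share some of their randomness. Once the seeds are stored, the test for membership in $h$ has a fixed bound on its number of operations.

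**Table 1: Verification with paired simulations.**

| Step | Action |
|---|---|
| 1 | Specify a $\lambda$-noisy description of $F$. Choose $\epsilon,\gamma,\delta$ and compute (3.6). |
| 2 | For each $j$, generate pairs of inputs that share the races $\omega_{>j}$. Record the enclosing box of each input. |
| 3 | Simulate the controller on these inputs. |
| 4 | Compute the classifier $g$ of Lemma 3.4. |
| 5 | Store $K$ seeds and return the envelope (3.7). |

Our first application addresses the false negatives caused by using a single box. Run Theorem 3.5 with false positive tolerance $\epsilon/2$ and with $\gamma=\epsilon/(2s)$, and sum (1.1) over $s$ safe boxes. This gives the following.

**Corollary 4.1 (Unions of Boxes and DNF Formulas).** *Given a simulator and a $\lambda$-noisy description, we can compute $h$ in time polynomial in $m$, $(2s/\epsilon)^{\lambda^2}$ and $\log(1/\delta)$ such that, with probability at least $1-\delta$:*

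1. *its false positive probability is at most $\epsilon/2$;*
2. *its false negative probability exceeds that of any union of $s$ safe boxes by at most $\epsilon/2$.*

*In particular, for fixed $\lambda$, unions of $s$ boxes in $\mathbb R^m$ and $s$-term DNF formulas are learnable in polynomial time with non-adaptive membership queries, under every distribution given by a $\lambda$-noisy description.*

Our second application needs no description. Let $F$ be an unknown Markov random field of fixed order $r$ and width $\beta$, and suppose that $X\setminus U$ is an $s$-term DNF formula. Flipping one bit changes $F(x)$ by a factor of at most $e^{2\beta}$.

Put $\lambda=3e^{2\beta}$. Let $n$ bound the number of unconditional draws of $z$ made in Corollary 4.1, with error $\epsilon/2$ and failure probability $\delta/3$. This bound is polynomial and does not depend on the particular description. Apply Theorem 2.2 with $\zeta=\delta/(3n)$ and failure probability $\delta/3$. Under the resulting field $F'$, flipping one bit changes the probability by a factor of at most

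$$e^{2\beta}\,\frac{1+\zeta}{1-\zeta}\le\lambda.$$

Run Corollary 4.1 on the description (2.1) of $F'$. The weights and the conditional sampler use only $\psi'$. For the unconditional draws of $z$, use fresh samples from $F$ in place of samples from $F'$. This changes the law of the run by at most $n\zeta=\delta/3$ in total variation. Finally, $F\le2F'$, so error $\epsilon/2$ under $F'$ implies error at most $\epsilon$ under $F$.

**Corollary 4.2 (DNF under Unknown Markov Random Fields).** *Fix $r$ and $\beta$. Given random examples and membership queries, $s$-term DNF formulas are learnable in time polynomial in $m$, $s$, $1/\epsilon$ and $1/\delta$, under every unknown Markov random field of order $r$ and width $\beta$.*

This includes Ising models with bounded degree and bounded external fields at every fixed temperature, including low temperatures at which correlations persist across the whole graph.

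## 5 CONCLUDING REMARKS

Ha & Samad showed that setting the false negative penalty to zero preserves the generalization bounds of unweighted classification. We have shown that this choice also has a computational benefit. With a simulator and a known $\lambda$-noisy distribution, for fixed $\lambda$, one can compete with all safe boxes in polynomial time. Under the Junta Hypothesis, for $\lambda>1$, no black-box algorithm can compete in polynomial time with the best box at a fixed positive penalty. The sweeping and boosting arguments adapt known methods. The new step is the enclosure inequality (3.3), which removes the dependence among the inputs while preserving safety.

The result has limitations. Our polynomial bounds have large degree, and we do not claim that the algorithm is practical as stated. Its hypothesis is a program rather than a union of boxes. The assumption that $\lambda$ is bounded excludes deterministic relations among the inputs, and also sequential models in which the mean of an unbounded Gaussian noise varies with the past.

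The main open question is whether the description can be dispensed with. Corollary 4.2 does so when the density can be learned. We do not know whether samples and a simulator suffice, in polynomial time, for every locally smooth distribution.

## References

Angluin, D. and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

Atıcı, A. and R. A. Servedio. Learning unions of $\omega(1)$-dimensional rectangles. *Theoretical Computer Science*, 405(3):209–222, 2008.

Awasthi, P., V. Feldman, and V. Kanade. Learning using local membership queries. In *COLT*, 2013.

Bakshi, A., J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. In *STOC*, 2025. arXiv:2411.04283.

Blum, A., M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

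Chandrasekaran, G., J. Gaitonde, A. Moitra, and A. Vasilyan. Learning $\mathsf{AC}^0$ under graphical models. Preprint, 2026.

Cramer, M., M. B. Plenio, S. T. Flammia, R. Somma, D. Gross, S. D. Bartlett, O. Landon-Cardinal, D. Poulin, and Y.-K. Liu. Efficient quantum state tomography. *Nature Communications*, 1:149, 2010.

Eckstein, J., P. L. Hammer, Y. Liu, M. Nediak, and B. Simeone. The maximum box problem and its application to data analysis. *Computational Optimization and Applications*, 23:285–298, 2002.

*Efficient agnostic learning of DNFs with queries.* Preprint, arXiv:2612.45248.

Feldman, V. On the power of membership queries in agnostic learning. *Journal of Machine Learning Research*, 10:163–182, 2009.

Feldman, V. Learning DNF expressions from Fourier spectrum. In *COLT*, 2012.

Ha, V. and T. Samad. Generalization bounds for binary classification with applications to statistical verification of complex controllers. Honeywell International.

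Heidari, M. and R. Khardon. Learning DNF through generalized Fourier representations. In *COLT*, 2025.

Huber, M. Perfect sampling using bounding chains. *Annals of Applied Probability*, 14(2):734–753, 2004.

Jackson, J. C. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55(3):414–440, 1997.

Kalai, A. T., V. Kanade, and Y. Mansour. Reliable agnostic learning. *Journal of Computer and System Sciences*, 78(5):1481–1495, 2012.

Kingman, J. F. C. *Poisson Processes*. Oxford University Press, 1993.

Klivans, A. and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

Kushilevitz, E. and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

Li, C. T. and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11):6967–6978, 2018.

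Maddison, C. J., D. Tarlow, and T. Minka. A* sampling. In *NIPS*, 2014.

Oseledets, I. V. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

Santha, M. and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33(1):75–87, 1986.

Trevisan, L., M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

Verbeurgt, K. Learning DNF under the uniform distribution in quasi-polynomial time. In *COLT*, 1990.
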